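# Exact Planning with a State Sensing Cost Is Undecidable with Three States

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapoor and Nair (2025) study discounted Markov Decision Processes (MDPs) in which observing the state has a cost. They give sufficient conditions for the optimality of always sensing, and of policies that take at most $N$ consecutive blind actions. We show that these conditions have no computable exact counterparts, even for very small MDPs. We construct three-state MDPs in which the unique optimal behaviour is to execute a given counter program while blind, and to sense when it halts. With three states, it is therefore undecidable whether any truncation is exact, the required depth has no computable bound, and no algorithm finds an optimal first action. With four states, optimality of always sensing is $\Pi_1$-complete, existence of an exact truncation is $\Sigma_2$-complete, and some instance has no computable optimal policy. With two states, optimality of always sensing is coNP-hard. The results hold for every rational discount factor and sensing cost, with all transition rows arbitrarily close to one distribution.

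## 1 Introduction

An agent that controls an MDP may have to pay to learn the current state. Kapoor and Nair (2025) model this by adding a sensing cost $k$ to a finite discounted MDP. With each action, the agent either buys an observation of the next state or stays *blind*. They approximate this problem by finite truncations that permit at most $N$ consecutive blind actions, and prove that the error decays geometrically in $N$. Their conditions for exact optimality are only sufficient, which leaves three questions.

- **Always sensing:** Their Theorem 4.1 gives a threshold on $k$ below which always sensing is optimal. Is there a computable test that is also necessary?
- **Plateaus:** In a two-state example in their Appendix E.2, the truncated values are constant for $N\le 3$ and then fall. How long can such a plateau last in a small MDP?
- **Termination:** They propose increasing $N$ until the certificate in their Theorem 4.4 holds, or the error bound is acceptable. Can one tell whether the certificate will ever hold, or bound the depth at which it does?

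One might expect positive answers when there are few states and the dynamics mix quickly. With three states, the belief is a point in a triangle, and each action can be required to shrink that triangle almost to a point. We show that optimal control of such a system can carry out any computation. Our contributions are the following.

- With **three states**, the unique optimal behaviour can simulate any two-counter program (Theorem 4.1). Termination of the certificate search is equivalent to the halting problem, and an optimal first action cannot be computed (Corollary 4.2).
- With **four states**, optimality of always sensing is undecidable, and plateau lengths have no computable bound (Theorem 4.3).
- With **two states**, optimality of always sensing is already coNP-hard (Theorem 4.4).
- With four states, deciding whether some truncation is exact is strictly harder than the halting problem. Moreover, a single instance can lack a computable optimal policy (Theorem 4.5).

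In the three- and four-state results, the number of actions is an absolute constant.

**Related Literature.** The model and its truncation go back to Hansen (1994). Nam et al. (2021) and Krale et al. (2023) study it under the name ACNO-MDP. Bovy et al. (2026) prove NP-completeness of finite-horizon planning in related models with intermittent observations.

Undecidability with many states is known for neighbouring questions. Madani et al. (2003) prove it for value thresholds in discounted unobservable MDPs, which correspond to a prohibitive sensing cost. Bertrand and Genest (2011) show that the least expected number of paid state disclosures needed to reach a goal cannot be computed. Chatterjee et al. (2024) prove undecidability for long-run average values of blind MDPs under strong ergodicity assumptions. The standard route to such results passes through probabilistic automata. To our knowledge, the smallest published undecidable automata have seven states, or six with fractional outputs (Rote, 2024), and Rote observes that going lower would require a different method. We use running costs, which automata lack, and we address questions about sensing and truncation that these papers do not consider.

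Several ingredients are borrowed. Storing counters in prime exponents is due to Minsky (1967); see also Conway (1972). Multiplying by racing two resettable clocks comes from hybrid automata (Alur et al., 1995). Koiran et al. (1994) show that planar piecewise affine maps are universal, but their maps expand distances and their switching rule is prescribed. Here all maps contract, and the switching rule has to arise from optimality. We also use the Brier (1950) score, potential-based cost shaping (Ng et al., 1999), and the idea of encoding linear maps as small perturbations of a stochastic matrix (Turakainen, 1969).

## 2 Problem Formulation

Throughout, we fix arbitrary rational numbers $\alpha\in(0,1)$, $k>0$ and $\eta\in(0,1)$.

**Baseline MDP:** An *instance* consists of finite state and action sets, and a rational transition matrix $\mathcal T(a)$ and cost vector $\mathcal C(a)$ for each action $a$. Every action is available in every state. The discount factor is $\alpha$, and $Q^*(a)$ is the vector of optimal action values under free observation.

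We call an instance *flat* if $|\mathcal C(s,a)|\le 5k/\alpha$ for all $s,a$, and all rows of all transition matrices are within total variation distance $\eta$ of one distribution. All our instances are flat.

**MDP with state sensing cost:** In $\mathcal M_k$, each action is either *sensing* or *blind*. A sensing action costs an additional $k$ and reveals the next state. A blind action reveals nothing. A state of $\mathcal M_k$ is a tuple $\tilde s=(s,a_1,\dots,a_n)$, listing the last observed state and the blind actions played since. Its belief $\mathcal B(\tilde s)$ is row $s$ of $\mathcal T(a_1)\cdots\mathcal T(a_n)$. States with $n=0$ are *roots*.

The agent knows its initial state, so "optimal" means optimal from every root. A deterministic optimal policy exists, and we take all policies to be deterministic.

**Truncation:** The finite MDP $\mathcal M_{k,N}$ forces sensing after $N$ consecutive blind actions. Let $V_N$ be its optimal value function on the roots, and let $V_\infty$ be that of $\mathcal M_k$. Each $V_N$ with $N<\infty$ is a rational vector that can be computed exactly. Define the *exact depth*
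$$N^*=\min\{N\in\mathbb N: V_N=V_\infty\},\qquad \min\emptyset=\infty .$$
Always sensing is optimal if and only if $N^*=0$.

We use two results of Kapoor and Nair (2025). Their Theorem 4.2 gives
$$0\le V_N(j)-V_\infty(j)\le \frac{\alpha^Nk}{1-\alpha}\qquad\text{for every root } j. \tag{1}$$
For $\tilde s=(j,a_1,\dots,a_{N+1})$, let $Z(\tilde s)$ be the expected discounted cost of these $N+1$ blind actions from $j$. Their Theorem 4.4 states that $N^*\le N$ if
$$Z(\tilde s)+\alpha^{N+1}\min_a \mathcal B(\tilde s)Q^*(a)\ \ge\ V_N(j)\qquad\text{for all such } j,\tilde s. \tag{2}$$

**Computability:** We use the following standard facts (Soare, 2016).

- Halting is $\Sigma_1$-complete, and non-halting is $\Pi_1$-complete.
- Deciding whether a Turing machine enumerates a finite set is $\Sigma_2$-complete.
- There are disjoint computably enumerable sets $I_0,I_1$ that no computable set separates.
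- There is a computable infinite binary tree with no computable infinite path.

## 3 Programming the Belief

In this section, we show that an instance with $d+1$ states can implement a finite control together with $d$ contracting real registers. We then simulate counter programs with such registers. All proofs are in Appendix A.

### 3.1 Register programs

A *$d$-register program* is a finite directed multigraph with a start node $\circ$ and inner nodes $1,\dots,m$. No edge enters $\circ$. Each edge $e$ carries an affine *update* $F_e(u)=M_eu+h_e$ on $\mathbb R^d$ and an affine *charge* $r_e:\mathbb R^d\to\mathbb R$. There is also a *stopping charge* $\kappa\in\{0,1\}$. All coefficients are rational.

A *run* is a path $e_0,e_1,\dots$ from $\circ$, of length $\ell\in\{0,1,\dots,\infty\}$. It may stop at any node. With $u_0=0$ and $u_{t+1}=F_{e_t}(u_t)$, its cost is
$$\sum_{t<\ell}\alpha^t r_{e_t}(u_t)+\alpha^\ell\kappa,\qquad\text{where }\alpha^\infty=0 .$$
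Let $W_N$ be the least cost of a run of length at most $N$, for $0\le N\le\infty$. The minimum is attained by compactness. The program is *$\lambda$-contracting* if $\|M_eu\|_\infty\le\lambda\|u\|_\infty$ and $\|h_e\|_\infty\le1$ for all $e,u$.

**Lemma 3.1.** *Let $d\in\{1,2,3\}$ and $\lambda=\eta/(64m)$. From a $\lambda$-contracting $d$-register program with $m$ inner nodes, one can construct in polynomial time a flat instance with states $0,\dots,d$. It has one action per edge and $m+d+1$ further actions, and satisfies the following.*

*(a) If $\kappa=0$, always sensing is optimal if and only if no run has negative cost.*

*(b) If $d\ge2$, there is $\varepsilon>0$ such that, for all $0\le N\le\infty$,*
$$V_N(d)=\varepsilon W_N,\qquad V_N(s)=0\quad(s<d).$$
*The optimal behaviours from root $d$ correspond bijectively to the optimal runs. The edges of the run are played blind, and every later action senses. From each other root, the optimal behaviour is unique and always senses.*

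The finite control needs no additional states. Each node is a small region of the belief simplex, and the registers give the position within it. Each action is scored as a forecast that the belief lies in its source region, which makes actions of other nodes too expensive.

In all programs below, the graph is specified first and then $\lambda=\eta/(64m)$. In particular, $\lambda<1/64$.

### 3.2 Scaling machines

A *scaling machine* has finitely many *modes*. Each mode $q$ has a factor
$$\rho_q\in\{7,\ 14,\ 21,\ 7/2,\ 7/3\}$$
and successor sets $\Delta(q,i)$ for $i\in\mathbb Z_6$. These sets are all empty if $q$ is *halting*, and all nonempty otherwise. The machine is *deterministic* if each has at most one element.

Put $G_q(t)=\lfloor\rho_qt\rfloor$. A configuration $(q,n)$, with $n\ge1$, may move to $(q',G_q(n))$ for any $q'\in\Delta(q,n\bmod 6)$. The initial configuration $(q_0,n_0)$ has a non-halting mode.

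These machines simulate two-counter programs. Store the counters $c_1,c_2$ as $n=2^{c_1}3^{c_2}7^j$. Increments use the factors $14$ and $21$. Decrements, performed only on positive counters, use $7/2$ and $7/3$. All other instructions use $7$, and a zero test reads $n\bmod 6$. Two-counter programs in turn simulate Turing machines (Minsky, 1967), with nondeterministic choices represented by jumps.

We may assume that *all successors of a mode have the same factor*. To arrange this, precede each mode $q$ by a new mode with factor $7$ whose only successor is $q$.

For every mode,
$$G_q(1)\ge2,\qquad G_q(t+1)-G_q(t)\ge2,\qquad G_q(t+6)=G_q(t)+6\rho_q. \tag{3}$$

### 3.3 Simulation with two registers

The program $\mathsf P_2$ has registers $(x,y)$, stopping charge $0$, and inner nodes $(q,i)$ with $i\in\mathbb Z_{36}$. Its edges are listed below. Ticks and exits exist only for non-halting $q$. We write $g=G_q(i+1)-G_q(i)$, which is well defined by (3).

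| Edge | Endpoints | New $(x,y)$ | Charge |
|---|---|---|---|
| start | $\circ\to(q_0,1)$ | $(\lambda^{n_0},\ \lambda)$ | $0$ |
| tick | $(q,i)\to(q,i+1)$ | $(\lambda^{g-1}x,\ \lambda^{g}y)$ | $0$ |
| exit | $(q,i)\to(q',1)$, for $q'\in\Delta(q,i\bmod6)$ | $(\lambda^{G_q(1)-1}y,\ \lambda)$ | $y-2x$ |

By (3), this program is $\lambda$-contracting.

A *phase* $(q,n)$ begins when a start or exit edge enters node $(q,1)$ with registers $(\lambda^n,\lambda)$. At its $t$-th step, that is, after $t-1$ ticks, the registers are
$$y_t=\lambda^{1+G_q(t)-G_q(1)},\qquad x_t=\lambda^{n-t}y_t. \tag{4}$$
An exit at step $t$ sets $x$ to $\lambda^{G_q(t)}$, so it begins a phase $(q',G_q(t))$. We call the exit *faithful* if $t=n$, in which case it performs a move of the machine. Define
$$\gamma_q(t)=\alpha^{t-1}\lambda^{1+G_q(t)-G_q(1)}.$$
A faithful exit has charge $-\gamma_q(n)$, discounted to the beginning of its phase.

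**Walkthrough of a phase.** Take $\rho_q=7$ and $n=3$.

| Step $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_t$ | $\lambda^3$ | $\lambda^9$ | $\lambda^{15}$ | $\lambda^{21}$ |
| $y_t$ | $\lambda$ | $\lambda^8$ | $\lambda^{15}$ | $\lambda^{22}$ |
| Exit charge | positive | positive | $-\lambda^{15}$ | $\lambda^{22}-2\lambda^{21}$ |

An early exit incurs a loss, and a late exit earns much less than a faithful one. Exiting at $t=3$ sets $x=\lambda^{21}$, which encodes $7\cdot3$.

A run is *clean* if it takes the start edge and leaves every non-halting phase by a faithful exit. Clean runs correspond to maximal computations $(q_0,n_0),(q_1,n_1),\dots$. If the computation makes $H\le\infty$ moves, phase $j$ begins at time $T_j=1+\sum_{i<j}n_i$, and the run has length
$$L=1+\sum_{j<H}n_j. \tag{5}$$

**Lemma 3.2.** *For a deterministic machine, the clean run is the unique optimal run of $\mathsf P_2$. Its cost is $-\sum_{j<H}\alpha^{T_j}\gamma_{q_j}(n_j)$.*

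### 3.4 Cancelling the gains with a third register

To compare a simulation with always sensing, we need correct computation to cost exactly zero. We therefore charge a *deposit* on entering each phase, equal to what its faithful exit will earn. A third register $w$ computes the next deposit.

For each mode $q$, choose a successor $q^+$, with $q^+=q$ if $q$ is halting. Put
$$\omega_q(t)=\alpha\,\gamma_{q^+}(G_q(t))\in(0,1).$$
This does not depend on the choice of successor, because all successors share a factor. Since $36\rho_q$ is a multiple of $6$, (3) shows that $\omega_q(t+36)/\omega_q(t)$ is independent of $t$. Hence $\omega_q(t+1)/\omega_q(t)$ depends only on $t\bmod36$. By (3), this ratio is at most $\lambda$.

Let some modes be *marked*, and choose $\kappa\in\{0,1\}$. The program $\mathsf P_3$ has stopping charge $\kappa$ and extends $\mathsf P_2$ as follows.

- A start or exit edge into mode $q'$ sets $w=\omega_{q'}(1)$. A tick at $(q,i)$ multiplies $w$ by $\omega_q(i+1)/\omega_q(i)$, for any positive representative of $i$. Thus $w=\omega_q(t)$ at step $t$ of a phase.
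- The start edge has charge $\alpha\gamma_{q_0}(n_0)$.
- An exit into $q'$ has charge
$$y-2x+w\,\mathbb 1_{\{q'\text{ is not halting}\}}-\lambda y\,\mathbb 1_{\{q'\text{ is marked}\}}.$$

This program is also $\lambda$-contracting. We call the amount $\lambda y$ earned on entering a marked mode, discounted to time $0$, a *bonus*.

**Lemma 3.3.** *In $\mathsf P_3$, a clean run of length $\ell$ costs $\alpha^\ell\kappa$ minus its total bonus. Any other run that takes the start edge costs strictly more than $-B$, where $B$ is the total bonus of its initial sequence of faithful exits.*

## 4 Limits of Exact Guarantees for $\mathcal M_k$

In this section, we apply the constructions to the three questions of Section 1.

### 4.1 Exactness of state space truncation

Our main result identifies the exact depth of a three-state instance with the length of a computation.

**Theorem 4.1.** *From a deterministic scaling machine and an initial configuration, one can construct a flat three-state instance with the following properties, where $L$ is given by (5).*

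*(a) The optimal behaviour from each root is unique. From root $2$, it takes exactly $L$ blind actions before it first senses.*

*(b) $N^*=L$. In particular, some truncation is exact if and only if the machine halts.*

*(c) Condition (2) holds for some $N$ if and only if the machine halts.*

Since the optimal behaviour is unique, the difficulty does not come from tie-breaking. Applying the construction to universal machines gives the following.

**Corollary 4.2.** *There is an absolute constant $A_3$ such that, on flat three-state instances with at most $A_3$ actions:*

*(a) it is undecidable whether $N^*<\infty$, and it is $\Sigma_1$-complete to decide whether (2) ever holds;*

*(b) no computable function of the instance bounds $N^*$ whenever $N^*$ is finite;*

*(c) no algorithm returns an optimal action at a given root.*

In (a) and (b), all actions but one can be fixed in advance.

### 4.2 Optimality of always sensing

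The next result extends the plateau in the example of Kapoor and Nair to the length of an arbitrary computation.

**Theorem 4.3.** *From a deterministic scaling machine and an initial configuration, one can construct a flat four-state instance such that*
$$V_N=V_0\qquad\text{for all }N<L.$$
*If the machine halts, then $V_L=V_\infty\ne V_0$. Otherwise, $V_\infty=V_0$.*

*Consequently, on flat four-state instances with an absolute constant number of actions, optimality of always sensing is $\Pi_1$-complete. When always sensing is suboptimal, the first depth that improves on it has no computable bound.*

Every decidable sufficient condition for always sensing, including their Theorem 4.1, must therefore miss some four-state instance on which always sensing is optimal. For the two-state setting of their examples, we obtain a complexity barrier.

**Theorem 4.4.** *Deciding whether always sensing is optimal is coNP-hard on flat two-state instances, with the number of actions part of the input.*

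### 4.3 Beyond the halting problem

Corollary 4.2 rules out a general planning algorithm. It leaves open whether a halting oracle could recognize exact truncations, and whether each individual instance has a computable optimal policy. With four states, both fail.

**Theorem 4.5.**

*(a) On flat four-state instances with an absolute constant number of actions, deciding whether $N^*<\infty$ is $\Sigma_2$-complete.*

*(b) There is a flat four-state instance with no computable optimal policy.*

## 5 Discussion and Conclusion

We have shown how far the exact guarantees for MDPs with a sensing cost can be pushed.

- The search for an exact truncation cannot be turned into a decision procedure, even with three states.
- No computable test characterizes the optimality of always sensing, even with four states.
- Heavy discounting and fast mixing do not remove either obstruction, since $\alpha$ and $\eta$ are arbitrary.

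These results concern exact optimality. The value differences in our constructions are extremely small, as (1) requires, and the approximation guarantees of Kapoor and Nair are unaffected. Our results show that the error tolerance in their stopping rule cannot be dispensed with.

With one state the problem is trivial, so the state count in Corollary 4.2 is within one of the best possible. We have not determined whether the two-state problem is decidable, or whether optimality of always sensing is decidable with three states. We have also made no attempt to minimize the number of actions.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

**Coordinates.** Let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$, and let $v_0=-v_1$. These points are affinely independent, so we identify a belief $b$ with $z=\sum_sb_sv_s$. The origin represents the uniform distribution $\nu$ on $\{0,1\}$. Any $z\ge0$ with $\sum_iz_i\le\eta$ represents the belief
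$$\Big(1-\sum_{i=1}^d z_i\Big)\nu+\sum_{i=1}^dz_i\delta_i ,$$
where $\delta_i$ is the point mass at $i$. This belief is within total variation distance $\eta$ of $\nu$.

Put
$$\sigma=\frac{\eta}{4m},\qquad \tau=\frac\sigma8=2\lambda,\qquad D=\sqrt d\,\sigma,\qquad c_p=p\sigma(1,\dots,1)\quad(0\le p\le m).$$
We call $v_0,\dots,v_d,c_0,\dots,c_m$ the *anchors*. Distinct anchors are at Euclidean distance at least $D$, because $|v_s|=1$, $|c_p|<1/2$ and $D<1/2$.

Set $c_\circ=v_d$. For each node $p$, define $U_p(z)=(z-c_p)/\tau$. Then $\|U_p(z)\|_\infty\le2/\tau$ for every belief $z$.

**Actions.** Each action $a$ has a source anchor $c(a)$, a target anchor $c'(a)$, an affine map $f_a$ and an affine function $g_a$.

| Action | $c(a)$ | $c'(a)$ | $f_a(z)$ | $g_a(z)$ |
|---|---|---|---|---|
| edge $e:p\to p'$ | $c_p$ | $c_{p'}$ | $c_{p'}+\tau F_e(U_p(z))$ | $r_e(U_p(z))$ |
| stop at node $p$ | $c_p$ | $c_0$ | $c_0$ | $\kappa$ |
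| idle at state $s<d$ | $v_s$ | $c_0$ | $c_0$ | $0$ |

No action has source $c_0$. For every belief $z$, we have $\|F_e(U_p(z))\|_\infty\le2\lambda/\tau+1=2$. Hence every action satisfies
$$\|f_a(z)-c'(a)\|_\infty\le\sigma/4,\qquad |f_a(z)-c'(a)|\le D/4. \tag{6}$$
For an edge action, $f_a(z)$ is therefore positive, with coordinate sum at most $3(m+\frac14)\sigma\le\eta$. For the other actions, it is the origin. So we may define $\mathcal T(s,a,\cdot)$ as the belief $f_a(v_s)$, and all rows are within $\eta$ of $\nu$. Since $f_a$ is affine, action $a$ sends every belief $z$ to $f_a(z)$.

**Costs.** For an anchor $c$, define the expected quadratic score
$$\psi_c(z)=\frac k\alpha\sum_sb_s|v_s-c|^2=\frac k\alpha\big(1-2\langle z,c\rangle+|c|^2\big).$$
It is affine in $z$ and takes values in $[0,4k/\alpha]$. Also, $\psi_{v_s}(v_s)=0$ and $\alpha\psi_{c_0}\equiv k$.

Let $P=kD^2/2$, which is rational. If $c\ne\bar c$ are anchors and $|z-\bar c|\le D/4$, then
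$$\psi_c(z)-\psi_{\bar c}(z)=\frac k\alpha\big(|z-c|^2-|z-\bar c|^2\big)\ge\frac k\alpha\Big(\frac{9D^2}{16}-\frac{D^2}{16}\Big)=\frac P\alpha. \tag{7}$$
Let $R=\max\{1,\max_{s,a}|g_a(v_s)|\}$ and $\varepsilon=(1-\alpha)P/(3R)$. Define
$$\mathcal C(s,a)=\psi_{c(a)}(v_s)-\alpha\psi_{c'(a)}(f_a(v_s))+\varepsilon g_a(v_s).$$
By affinity, the same formula with $z$ in place of $v_s$ gives the expected cost at belief $z$. Since $\varepsilon R\le k$, we have $|\mathcal C(s,a)|\le5k/\alpha$. Thus the instance is flat, and it is constructed in polynomial time.

**Reduced costs.** Assign an anchor $\bar c$ to each state $\tilde s$ of $\mathcal M_k$: it is $v_s$ at root $s$, and the target of the last action otherwise. By (6), the belief $z$ at $\tilde s$ satisfies $|z-\bar c|\le D/4$.

The potential $\phi(\tilde s)=\psi_{\bar c}(z)$ is bounded and vanishes at roots. Add $\alpha\,\mathbb E\,\phi(\text{next state})-\phi(\tilde s)$ to each one-step cost. By telescoping, this preserves optimal decisions, and it preserves the value of every policy at every root. The resulting reduced cost of action $a$ is
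$$\varepsilon g_a(z)+\big[\psi_{c(a)}(z)-\psi_{\bar c}(z)\big]+\mathbb 1_{\{\text{sense}\}}\,\alpha\big[\psi_{c_0}(f_a(z))-\psi_{c'(a)}(f_a(z))\big]. \tag{8}$$
Both brackets are nonnegative by (6) and (7).

Call a decision *legal* if $c(a)=\bar c$, and it senses precisely when $c'(a)=c_0$. A legal decision has reduced cost $\varepsilon g_a(z)$. An illegal decision incurs a discounted penalty of at least $P$ from the brackets:

- If $c(a)\ne\bar c$, the first bracket is at least $P/\alpha$.
- If it senses and $c'(a)\ne c_0$, the last term of (8) is at least $P$.
- If it is blind and $c'(a)=c_0$, then at the next step the first bracket is at least $P/\alpha$ for every action.

The terms $\varepsilon g_a$ contribute at most $\varepsilon R/(1-\alpha)=P/3$ in absolute value to any discounted sum. Every continuation that begins illegally therefore has reduced cost at least $2P/3$.

At a state with $\bar c\ne c_0$, a legal sensing decision exists, and legal decisions never lead to a state with anchor $c_0$. So there is a legal always-sensing continuation, with reduced cost at most $P/3$. It follows that optimal policies started at a root make only legal decisions, both in $\mathcal M_k$ and in every $\mathcal M_{k,N}$.

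**Conclusion.** At a root $s<d$, the only legal decision is to idle and sense, at reduced cost $0$. From root $d$, legal play follows a run, playing its edges blind and sensing when it stops. Since $U_\circ(v_d)=0$ and $U_{p'}(f_a(z))=F_e(U_p(z))$, the vector $U_p(z)$ tracks the registers. The reduced cost of this play is therefore $\varepsilon$ times the cost of the run. After a stop or idle action, the next root is $0$ or $1$.

If $d\ge2$, root $d$ never recurs under legal play. The truncation $\mathcal M_{k,N}$ permits exactly the runs of length at most $N$. This proves (b).

For (a), let $d$ be arbitrary and $\kappa=0$, so that $V_0=0$. The cost of a legal policy is $\varepsilon$ times an expected discounted sum of run costs. If no run has negative cost, then $V_\infty=0$. If some run has negative cost, playing it once and always sensing afterwards gives $V_\infty(d)<0$. ∎

### A.2 Proof of Lemma 3.2

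We first compare exit times within a phase $(q,n)$. With $x_t,y_t$ as in (4), put
$$E_q(n,t)=\gamma_q(n)+\alpha^{t-1}(y_t-2x_t).$$
We claim that
$$E_q(n,n)=0,\qquad E_q(n,t)\ge\tfrac12\gamma_q(t)\quad\text{for }t\ne n. \tag{9}$$
The equality holds because $x_n=y_n$. If $t<n$, then $x_t\le\lambda y_t$, so $y_t-2x_t\ge y_t/2$. If $t>n$, then $x_t\le\lambda x_n=\lambda y_n$, because every tick multiplies $x$ by at most $\lambda$. In that case $2\alpha^{t-1}x_t\le\gamma_q(n)$, so $E_q(n,t)\ge\gamma_q(t)$. This proves (9).

Next we bound the cost of any continuation. If a tick or exit changes the first register from $x$ to $x'$, its charge is at least $-2x+2\alpha x'$. For a tick this follows from $x'\le x$, and for an exit from $x'\le\lambda y$. By telescoping, every continuation from an inner node costs at least $-2x$.

Now consider a run at the beginning of a non-halting phase $(q,n)$, and discount to that time.

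- Exiting faithfully and then stopping costs $-\gamma_q(n)<0$.
- Stopping within the phase, or ticking forever, costs $0$.
- After an exit at step $t\ne n$, the first register is at most $\lambda y_t$. The total cost is therefore at least
$$\alpha^{t-1}(y_t-2x_t)-2\alpha^t\lambda y_t\ \ge\ -\gamma_q(n)+\big(\tfrac12-2\lambda\big)\gamma_q(t)\ >\ -\gamma_q(n).$$

Hence an optimal run leaves every non-halting phase faithfully. It takes the start edge, since doing so achieves a negative cost. In a halting phase it must stop, as no edge is available. It is therefore the clean run, and summing its exit charges gives the stated cost. ∎

### A.3 Proof of Lemma 3.3

Consider a run that takes the start edge. Suppose its $j$-th phase is $(q_j,n_j)$, begins at time $T_j$, and exits at step $t_j$ if it exits at all.

If $q_j$ is non-halting, the edge entering this phase pays a deposit whose discounted value is $\alpha^{T_j}\gamma_{q_j}(n_j)$. For $j=0$, this is the start charge. For $j>0$, the edge is played at time $T_j-1$ with
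$$w=\omega_{q_{j-1}}(t_{j-1})=\alpha\gamma_{q_j}(n_j).$$

All charges are bounded, so we may regroup the discounted sum by phases. Apart from bonuses and the stopping charge, a non-halting phase contributes $\alpha^{T_j}E_{q_j}(n_j,t_j)$ if it exits. If it does not exit, it contributes its strictly positive deposit. By (9), this proves the statement about clean runs.

For a phase that exits, let $Y_j=\alpha^{T_j}\gamma_{q_j}(t_j)$ be the discounted value of $y$ at its exit. The bonus at that exit is at most $\lambda Y_j$.

Suppose phase $j+1$ exits faithfully. Then $y=x$ at its exit. Moreover, $x$ has not increased since the phase began, when it was at most $\lambda$ times the preceding value of $y$. Therefore $Y_{j+1}\le\lambda Y_j$.

Group each unfaithful exit $j$ with the maximal sequence of faithful exits that follows it. By (9), the net contribution of this group, including bonuses, is at least
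$$\frac{Y_j}{2}-\lambda Y_j(1+\lambda+\lambda^2+\cdots)>0 .$$
The initial faithful exits contribute $-B$. A run that is not clean contains either such a group or a non-halting phase without an exit. Each makes a strictly positive contribution, and the stopping charge is nonnegative. ∎

### A.4 Proof of Theorem 4.1

Apply Lemma 3.1 to $\mathsf P_2$. Part (a) follows from Lemma 3.2. Since the optimal run is unique and has length $L$, we have $W_N=W_\infty$ precisely when $N\ge L$. This gives (b).

For (c), if (2) holds for some $N$, then $N^*<\infty$, so the machine halts.

Conversely, suppose it halts. Then the unique optimal behaviour from each root $j$ eventually senses. Every infinite blind action sequence from $j$ thus costs strictly more than $V_\infty(j)$. The cost is continuous on the compact space of such sequences, so the excess is at least some $\delta>0$, uniformly over roots.

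The left side of (2) differs from the cost of any infinite blind extension of $\tilde s$ by at most
$$\frac{2\alpha^{N+1}\max_{s,a}|\mathcal C(s,a)|}{1-\alpha}.$$
For large $N$, this is less than $\delta$, and $V_N=V_\infty$. Hence (2) holds. ∎

### A.5 Proof of Corollary 4.2

Fix a deterministic scaling machine that simulates a universal Turing machine, and vary only $n_0$. The graph of $\mathsf P_2$ is then fixed, and only the update of its start edge depends on the input. So only one action of the instance varies.

Theorem 4.1 gives the hardness claims in (a). Membership in $\Sigma_1$ holds because (2) is decidable for each $N$. For (b), a halting computation makes fewer than $L=N^*$ moves, so a computable bound on $N^*$ would decide halting.

For (c), take a deterministic machine with halting modes $h_0,h_1$ that reaches $h_i$ on inputs in $I_i$. Form two copies. In copy $i$, replace $h_i$ by a non-halting mode that loops on itself. Join the two programs $\mathsf P_2$ at a common start node, with a common $\lambda$ chosen for the joint graph, and apply Lemma 3.1.

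On an input in $I_i$, the two clean runs earn identical gains until they enter $h_i$. Copy $1-i$ then stops, while copy $i$ earns further positive gains. By Lemma 3.2, the start edge of copy $i$ is the unique optimal first action at root $2$. An algorithm that returns an optimal action would thus separate $I_0$ from $I_1$. ∎

### A.6 Proof of Theorem 4.3

Use $\mathsf P_3$ with $\kappa=0$, and mark exactly the halting modes. The empty run costs $0$. A run that is not clean earns no bonus on its initial faithful exits, because reaching a halting mode faithfully would make it clean. By Lemma 3.3, only the clean run can therefore have negative cost. It does so precisely when the machine halts.

Thus $W_N=0$ for $N<L$. If the machine halts, then $W_L=W_\infty<0$. Otherwise, $W_\infty=0$. Lemma 3.1(b) transfers these statements to the instance.

A fixed universal machine gives $\Pi_1$-hardness with a constant number of actions. It also excludes a computable bound on the first improving depth, which equals $L$. Finally, by (1), always sensing is optimal if and only if $V_N=V_0$ for every finite $N$. This is a $\Pi_1$ condition. ∎

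### A.7 Proof of Theorem 4.4

We reduce from the complement of Subset Sum. Let $b_1,\dots,b_n$ and $b$ be positive integers, and put $K=b+\sum_ib_i$.

Take one register $x$, inner nodes $1,\dots,n+1$, and $\kappa=0$. The start edge enters node $1$, sets $x=-b/K$, and has charge $b^2-\frac12$. For each $i\le n$ and $\beta\in\{0,1\}$, there is an edge $i\to i+1$ with
$$F(x)=\lambda x+\frac{\lambda^i\beta b_i}{K},\qquad r(x)=\alpha^{-i}\beta b_i\big(2K\lambda^{1-i}x+b_i\big).$$
This program is $\lambda$-contracting and has polynomial bit size.

For choices $\beta_1,\beta_2,\dots$, let $S_i=\sum_{j\le i}\beta_jb_j-b$. By induction, node $i$ is reached at time $i$ with $x=\lambda^{i-1}S_{i-1}/K$. The discounted charge of the next edge is
$$\beta_ib_i(2S_{i-1}+b_i)=S_i^2-S_{i-1}^2 .$$
A run that stops after $i$ choices therefore costs $S_i^2-\frac12$. Since $S_i$ is an integer, some run has negative cost if and only if some subset of the $b_i$ sums to $b$. Lemma 3.1(a) completes the reduction. ∎

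### A.8 Proof of Theorem 4.5

**(a)** By (1), $N^*<\infty$ if and only if there is $N$ such that $V_{N'}=V_N$ for all finite $N'\ge N$. This is a $\Sigma_2$ condition.

For hardness, fix a scaling machine that takes the code of a Turing machine and simulates its enumeration forever. Each time a new element appears, it enters a marked mode. From that mode it may either continue or proceed to a halting mode. This is its only nondeterministic choice. Use $\mathsf P_3$ with $\kappa=0$.

Let $B^*$ be the total bonus of the clean run that always continues. The bonuses earned by the initial faithful exits of any run form an initial segment of the bonuses of this run. Lemma 3.3 therefore gives $W_\infty=-B^*$.

- If the enumerated set is empty, the empty run attains this value.
- If it is finite and nonempty, the clean run that halts after the last mark attains it.
- If it is infinite, $B^*$ is a sum of infinitely many positive terms. A finite run costs at least minus a finite partial sum, which exceeds $-B^*$.

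By Lemma 3.1(b), $N^*<\infty$ precisely when the enumerated set is finite.

**(b)** Take a computable infinite binary tree with no computable infinite path. Consider a scaling machine that guesses bits one at a time. After each guess, it decides whether the current string belongs to the tree, and halts if it does not. Its infinite computations correspond to the infinite paths of the tree, which exist by König's lemma.

Use $\mathsf P_3$ with $\kappa=1$ and no marked modes. By Lemma 3.3, infinite clean runs cost $0$, and every other nonempty run has positive cost. The empty run costs $1$. By Lemma 3.1(b), every optimal policy therefore plays an infinite clean run from root $3$, and does so entirely blind. The guessed bits can be read off its exit actions. A computable optimal policy would thus yield a computable infinite path, a contradiction. ∎
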